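# Recovering low-tubal-rank tensors from random k-space lines or whole frames without incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard recovery guarantees based on the tensor singular value decomposition (t-SVD) assume that coefficients are sampled one at a time and that the tensor is incoherent. Dynamic magnetic resonance imaging meets neither assumption. We study an $n_1\times n_2\times n_3$ tensor observed through whole lines, whole frames or other rectangular blocks of its coefficients in a separable ortho-normal basis, each block being sampled independently with probability $p$. To every tensor we attach a number $\mu_\kappa$, defined by numerical ranks at precision $1/\kappa$. If $p\ll\mu_\kappa$, then with probability close to one the recovery problem has condition number at least $\kappa$. Conversely, suppose that $p\ge C\mu_\kappa\log^8(N\kappa)$, where $N=(n_1+n_2)n_3$, and that the non-zero singular values lie in $[1/\kappa,1]$. Then an algorithm that is given $\kappa$ and $\mu_\kappa$ recovers the tensor exactly from noiseless data with high probability. It uses polynomially many exact eigendecompositions and one weighted tensor nuclear norm minimisation. In particular,$$O\big((r+n_1/n_3)\log^8N\big)$$

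lines per frame suffice for any tensor with square frames and tubal rank $r$, after an inverse-polynomial Gaussian perturbation of its factors. This count is optimal up to the logarithmic factor.

## 1 | INTRODUCTION

The t-SVD [2] decomposes an order-3 tensor through the matrix SVDs of its Fourier-domain slices. Minimising the associated tensor nuclear norm (TNN) completes an incoherent tensor of low tubal rank from few random entries [3, 4]. Ma, Ai, Du, Fang and Mei [1] carried this to coefficients in an arbitrary ortho-normal basis, following Gross [5]. Their motivating application was dynamic magnetic resonance imaging (d-MRI), and they asked how many random measurements an efficient reconstruction needs.

Two obstacles separate these results from d-MRI. First, a Cartesian scanner reads a whole line of k-space at once. For a matrix this would be fatal, because low rank never determines a missing row. Second, k-space data are concentrated near the origin and can be highly coherent. The coherence conditions of [1] then give no saving.

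The two obstacles have been studied separately. Block sampling is understood for sparse vectors [9], and regular fibre and slab sampling for tensors of low CP rank [10]. Zhang and Aeron [3] treat sampling of tubes, which splits into separate matrix problems. Line sampling does not split in this way.

For entrywise sampling of matrices, the optimal rate under standard incoherence is now known [6–8]. Coherent matrices can be completed if the sampling follows their leverage scores [11], and row weighting has been proposed for uniform sampling [12]. The closest work is that of Kelner, Li, Liu, Sidford and Tian [13]. They complete most rows and columns of any low-rank matrix, and all of them under a regularity or incoherence condition. Their argument uses independently sampled entries.

We remove both obstacles together. Theorem 1 gives a lower bound on the sampling rate for each individual tensor. Theorem 2, the main result, attains this bound with one efficient algorithm, up to a factor polylogarithmic in the size and the conditioning.

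The method uses a symmetry of line sampling. Rescaling the rows, or applying any invertible matrix along the lines, preserves both the tubal rank and the sampling pattern. Some transformation of this kind makes the tensor about as incoherent as the lower bound permits. The difficulty is to find it from the samples, while part of the error remains invisible in them.

Several ingredients come from earlier work. Weighting to flatten leverage scores appears in [11, 12]. The existence of good weights is a form of the radial isotropic position of Barthe and Forster [14, 15], which we obtain by an iteration of Tyler's type [16]. Spectral truncation with fresh samples is used in [17], and measuring the error outside an unknown small set is an idea of [13]. The last step is the golfing scheme [5], with norms modelled on [6].

Section 2 fixes the notation. Section 3 states the theorems and the algorithm, and Section 4 proves the main theorem. Section 5 applies it to randomly perturbed tensors, and Section 6 concludes. The remaining proofs are in the appendices.

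## 2 | BRIEF OVERVIEW OF t-SVD AND BLOCK SAMPLING

### 2.1 | Notations and preliminaries

The frames of $\mathcal A\in\mathbb C^{n_1\times n_2\times n_3}$ are its frontal slices $\mathcal A^{(t)}$. Put $\hat{\mathcal A}^{(j)}=\sum_t\omega^{-jt}\mathcal A^{(t)}$, where $\omega=e^{2\pi\mathrm i/n_3}$. The singular values of $\mathcal A$ are those of the matrices $\hat{\mathcal A}^{(j)}$, and the TNN is their sum. The multi-rank lists the ranks of these matrices, and the tubal rank is the largest of them.

Expanding the frames in a separable ortho-normal basis replaces $\mathcal A^{(t)}$ by $F_1\mathcal A^{(t)}F_2$ with $F_1,F_2$ unitary. Examples are the Fourier basis and tensor-product wavelets. The singular values do not change, so from now on the unknown $\mathcal X\ne0$ is the tensor of coefficients.

**Definition 1** Block sampling. Partition the rows into groups, and likewise the columns. A block $b=(u,v,t)$ consists of the entries of frame $t$ in row group $u$ and column group $v$. Each block belongs to $\Omega$ independently with probability $p$. The operator $\mathcal P_\Omega$ keeps these blocks and sets the others to zero.

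**TABLE 1** Three sampling models

| Blocks | Row groups | Column groups |
|---|---|---|
| Entries | Singletons | Singletons |
| Lines | Singletons | One group |
| Frames | One group | One group |

Let $n=n_1+n_2$ and $N=nn_3$. Let $\mathbb M$ be the algebra of block-diagonal matrices $A=\mathrm{diag}(A_j)$ with $n_3$ blocks of size $n\times n$. Put $\tau=\mathrm{trace}/n_3$. **Ranks, dimensions and eigenvalue counts in $\mathbb M$ are also divided by $n_3$.** A tensor $\mathcal A$ is identified with the Hermitian element $A\in\mathbb M$ given by

$$A_j=\begin{pmatrix}0&\hat{\mathcal A}^{(j)}\\ \hat{\mathcal A}^{(j)*}&0\end{pmatrix}.$$

The row and column groups together partition the coordinates of $\mathbb C^n$. Let $I_u$ be the projection onto group $u$. Let $\mathbb D\subset\mathbb M$ consist of the elements whose blocks $A_j$ are all equal and commute with every $I_u$. Ranks in $\mathbb D$ are integers. Define $\Phi:\mathbb M\to\mathbb D$ by

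$$\Phi(A)=\sum_uI_u\Big(\frac1{n_3}\sum_jA_j\Big)I_u .$$

This map is positive. For $D,D'\in\mathbb D$ it satisfies $\tau(DA)=\tau(D\Phi(A))$ and $\Phi(DAD')=D\Phi(A)D'$.

We write $\|A\|$ for the spectral norm, $\|A\|_1=\tau|A|$ and $\|A\|_2^2=\tau(A^*A)$. On tensors, $\|\cdot\|_1$ is a multiple of the TNN. For $0<\Gamma\le1$ put

$$\|A\|_{\rm c}=\|\Phi(A^*A)\|^{1/2},\qquad \|A\|_{\rm b}=\max_{u,v,t}\Big\|\frac1{n_3}\sum_j\omega^{jt}I_uA_jI_v\Big\|,$$

$$\|A\|_{(\Gamma)}=\max\big\{\|A\|,\ \Gamma^{-1/2}\|A\|_{\rm c},\ \Gamma^{-1}\|A\|_{\rm b}\big\}.$$

For $D\in\mathbb D$, the definitions and the Cauchy–Schwarz inequality give

$$\begin{gathered}\|A^*B\|_{\rm b}\le\|A\|_{\rm c}\|B\|_{\rm c},\qquad \|ABD\|_{\rm c}\le\|A\|\|B\|_{\rm c}\|D\|,\\ \|DAD^*\|_{(\Gamma)}\le\|D\|^2\|A\|_{(\Gamma)},\qquad\|A\|_{(\Gamma)}\le\|A\|/\Gamma .\end{gathered}\tag{1}$$

Projections are orthogonal, $P^\perp=1-P$, and scalars stand for multiples of the identity. The letter $C$ and the symbol $O(\cdot)$ involve absolute constants only.

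### 2.2 | Weights

A *weight* is a positive definite $\Lambda\in\mathbb D$. Put $A_\Lambda=\Lambda^{-1/2}A\Lambda^{-1/2}$, and call this $A$ in *$\Lambda$-coordinates*. This operation commutes with $\mathcal P_\Omega$. Any $D\in\mathbb D$ with $D\Lambda D^*=1$ may replace $\Lambda^{-1/2}$, since unitaries of $\mathbb D$ preserve all our norms.

Let $\Pi(\Lambda)$ be the range projection of $X_\Lambda$. The *coherence* at $\Lambda$ is $\nu(\Lambda)=\|\Phi(\Pi(\Lambda))\|$.

For a projection $B\in\mathbb D$, a *damping on $B$* is a weight $E\preceq1$ with $EB^\perp=B^\perp$. If $\Xi\succeq\Lambda$, then $E=(\Xi_\Lambda)^{-1/2}$ takes $\Lambda$-coordinates to $\Xi$-coordinates. It is a damping on a projection of trace $\operatorname{rank}(\Xi-\Lambda)$. In particular, increasing the weight decreases $\|A_\Lambda\|$ and $\|A_\Lambda\|_{(\Gamma)}$.

For Hermitian $D\in\mathbb D$, let $\operatorname{ind}D$ count its positive eigenvalues. This count is monotone, subadditive and invariant under congruence. The weight $\Lambda\vee\Xi=\Lambda^{1/2}\max(1,\Xi_\Lambda)\Lambda^{1/2}$ dominates both $\Lambda$ and $\Xi$, and

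$$\operatorname{ind}(\Lambda\vee\Xi-y\Lambda)=\operatorname{ind}(\Xi-y\Lambda)\qquad(y\ge1).\tag{2}$$

## 3 | THEOREM AND METHOD

**Definition 2** Deletion ratio. Let the block-diagonal matrix $U$ have ortho-normal columns spanning the range of $X$. For $2\le\kappa\le\infty$ and a projection $B\in\mathbb D$, let $d_\kappa(B)$ be the number of eigenvalues of $U^*B^\perp U$ that are at most $\kappa^{-2}$, divided by $n_3$. Put

$$\mu_\kappa=\max_{B\ne0}\ d_\kappa(B)/\tau(B).$$

Both $U$ and $B$ split into a row part and a column part, so the maximum is attained with $B$ on one side. Thus $\mu_\infty$ is the largest value of

$$\frac{\sum_j\dim(\mathcal U_j\cap\mathcal B)}{n_3\dim\mathcal B},$$

where the $\mathcal U_j$ are the left, or the right, singular spaces of the $\hat{\mathcal X}^{(j)}$. For line sampling, $\mathcal B$ is a coordinate subspace on the left and an arbitrary subspace on the right.

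Taking $B=1$ gives $\mu_\kappa\ge\mu_\infty\ge1/N$. For lines and frames, take $\mathcal B$ to be a whole side or the span of one right singular vector. This gives

$$\mu_\infty\ge\max\{\bar r/\min(n_1,n_2),\ 1/n_3\},\tag{3}$$

where $\bar r$ is the mean of the multi-rank. Also $\frac34d_\kappa(B)\le\tau(BUU^*)$, so $\mu_\kappa\le\frac43\nu(1)$. Section 5 shows that $\mu_\kappa$ can be of the order (3) while $\nu(1)$ is close to one.

**Theorem 1** *Let $2\le\kappa\le\infty$. With probability at least $1-p/\mu_\kappa$ there is a tensor $\mathcal H\neq0$ such that*

$$\|\mathcal P_\Omega\mathcal H\|_F\le\|\mathcal H\|_F/\kappa$$

*and, for every scalar $z$, the multi-rank of $\mathcal X+z\mathcal H$ is at most that of $\mathcal X$.*

On this event the multi-rank and the data do not determine $\mathcal X$ if $\kappa=\infty$. For finite $\kappa$, any inversion amplifies some perturbation of the data by a factor of at least $\kappa$. Our main result is the converse.

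**Theorem 2** *There is an absolute constant $C_0$ with the following property. Let $2\le\kappa<\infty$, let the non-zero singular values of $\mathcal X$ lie in $[1/\kappa,1]$, and let $\mu\ge\mu_\kappa$. If*

$$p\ge C_0\,\mu\,\log^5N\,\log^3(N\kappa),\tag{4}$$

*then Algorithm 2, given $\Omega$, $\mathcal P_\Omega\mathcal X$, $p$, $\mu$ and $\kappa$, returns $\mathcal X$ with probability at least $1-N^{-5}$. It uses $N^{O(1)}$ exact arithmetic operations and eigendecompositions, and solves one convex problem of the form*

$$\min_Z\ \|Z_\Lambda\|_1\quad\text{subject to}\quad\mathcal P_\Omega Z=\mathcal P_\Omega X.\tag{5}$$

If a good weight is known, the conditioning plays no role.

**Theorem 3** *Fix a weight $\Lambda$. If $p\ge C\nu(\Lambda)\log^2N$, then $X$ is the unique minimiser of (5) with probability at least $1-N^{-6}$. Every $\mathcal X$ has a weight, depending on $\mathcal X$, with $\nu(\Lambda)\le8\mu_\infty$.*

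The case $\Lambda=1$ is a guarantee for the unweighted method of [1] under line or frame sampling.

We now describe the algorithm. With large absolute constants $C_1$ and $C_2$, set

$$S=(N^3\kappa^2)^{1+\log_2n},\quad\lambda=S^{-10},\quad\ell=\lceil6\log_2(1/\lambda)\rceil,\quad m=\lceil3\log_2N\rceil,$$

$$\gamma=C_1\ell\mu,\qquad\Gamma=C_1\ell\gamma,\qquad q=C_2\Gamma\log N,\qquad\rho=2^{-14}.$$

Define

$$g(x)=g_0(x)+Ng_0(\lambda^2x),\qquad g_0(x)=\frac{x^{2m}}{1+x^{2m}}.$$

The first term of $g$ is a smooth indicator of $|x|>1$. The second will exclude eigenvalues of modulus above $\lambda^{-2}$. Algorithm 1 raises a weight until the large eigenspaces of a given tensor have coherence of order $\beta$.

**Algorithm 1** $\mathrm{Balance}(A,\Lambda^0,\beta)$

1. Set $\Lambda=\Lambda^0$.
2. Compute $V=1-\Lambda^0_\Lambda$, $G=\beta-\Phi(g(A_\Lambda))$ and the positive part $V'=(V-N^{-3}G)_+$.
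3. Replace $\Lambda$ by $\Lambda^0+\Lambda^{1/2}V'\Lambda^{1/2}$.
4. If $\|V'-V\|_2\le N^{-5}$, output $\Lambda$. Otherwise return to step 2.

The *truncation of $A$ at $\Lambda$* is the tensor $Z'$ for which $Z'_\Lambda$ is $A_\Lambda$ with its eigenvalues of modulus at most one set to zero. A *batch of rate $q$* is a set $\Omega'$ as in Definition 1 with probability $q$. For such a batch we write $\mathcal R=q^{-1}\mathcal P_{\Omega'}$.

**Algorithm 2** Self-weighted t-SVD method

1. Set $Z=0$, $\Lambda=\lambda^{-2}$ and $w=n$.
2. While $C_1\ell w\ge1$, perform the following round.
   - (a) Put $\Lambda_1=\mathrm{Balance}(Z,20\Lambda,\gamma)$.
   - (b) With a new batch of rate $q$, put $A=Z+\mathcal R(X-Z)$.
   - (c) Put $\Lambda_2=\mathrm{Balance}(A,\rho\Lambda_1,32\gamma)$, and let $Z'$ be the truncation of $A$ at $\Lambda_2$.
   - (d) Put $\Lambda_3=40\Lambda_2+\lambda$ and $J=\min(1,\lambda^{-1}\Lambda_3^{-1/2})$.
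   - (e) Replace $(Z,\Lambda,w)$ by $\big(JZ'J,\ J\Lambda_3J,\ (1-\frac1{2\ell})w\big)$.
3. Output the solution of (5) for the weight $\mathrm{Balance}(Z,20\Lambda,\gamma)$ and a new batch of rate $C_2\gamma\log^2N$.

## 4 | PROOF OF THEOREM 2

The constants are chosen in the order $C_1,C_2,C_0$. Since $p\le1$ and $\mu\ge1/N$, condition (4) makes $N$ large, $\Gamma$ small and $C_1\ell\le N$. There are $O(\ell\log N)$ rounds, and $\ell=O(\log N\log(N\kappa))$. The rates of all batches therefore sum to $O(\mu\ell^3\log^2N)$, which is at most $p$. As in the golfing scheme, auxiliary randomness then produces independent batches inside $\Omega$.

We need five lemmas. The first four are proved in the appendices.

**Lemma 1** *Fix a tensor $H$ and $G\in\mathbb M$ with $\|G\|\le1$ and $\|G\|_{\rm c}^2\le\Gamma$. Let $0<\epsilon\le1$, and let the batch have rate $q\ge C\epsilon^{-2}\Gamma\log N$. With probability at least $1-N^{-10}$, the tensor $Y=H-\mathcal RH$ satisfies*

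$$\|Y\|\le\epsilon\|H\|_{(\Gamma)},\qquad\|GY\|_{\rm c}\le\epsilon\sqrt\Gamma\,\|H\|_{(\Gamma)} .$$

**Lemma 2** *If $\mu\ge\mu_\kappa$, there is a weight $\Theta$ with $1\preceq\Theta\preceq S$ and $\nu(\Theta)\le8\mu$.*

The algorithm does not know $\Theta$. We use it to count the *heavy* directions of a weight:

$$\operatorname{hv}(\Lambda,y)=\operatorname{ind}(\Lambda-y\lambda\Theta).$$

**Lemma 3** *Let $C/N\le\beta\le1/5$. Algorithm 1 stops after $N^{O(1)}\log(2+\|A_{\Lambda^0}\|)$ iterations with a weight $\Lambda\succeq\Lambda^0$. If $L=g(A_\Lambda)$ and $P$ is the range projection of $1-\Lambda^0_\Lambda$, then*

$$\beta P-\beta/10\preceq\Phi(L)\preceq2\beta.\tag{6}$$

**Lemma 4** *Let $\Pi\in\mathbb M$ and $B\in\mathbb D$ be projections, let $E$ be a weight, and let $\Pi^E$ be the range projection of $E\Pi$.*

*(a) If $E$ commutes with $B$, and no eigenvalue of $E$ on the range of $B$ exceeds any of its eigenvalues on the range of $B^\perp$, then $\tau(B\Pi^E)\le\tau(B\Pi)$.*

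*(b) If $E$ is a damping on $B$, then $\|\Pi^E\Pi^\perp\|_2^2\le\tau(B\Pi)$ and $\|\Pi^EE\Pi^\perp\|_2^2\le4\tau(B\Pi)$.*

*(c) Every projection $\Pi'\in\mathbb M$ satisfies $\tau(B\Pi')\le2\tau(B\Pi)+2\|\Pi'\Pi^\perp\|_2^2$.*

Call $Y\succeq0$ *$(a,k)$-light* if $\tau(BY)\le a\tau(B)+k$ for every projection $B\in\mathbb D$. This means coherence $a$ up to an excess of total mass $k$. The key feature of the next lemma is that its error term $k$ depends only on the number of exceptional directions, and not on the rank of $X$.

**Lemma 5** *Let $C\mu\le\beta\le1/5$, $\Lambda^0\succeq\lambda^{3/2}$ and $0<y_0\le40$. Suppose that a tensor $A$, a positive semidefinite $\Delta\in\mathbb D$ and a number $k$ satisfy*

$$\|(A-X)_{\Lambda^0+\Delta}\|\le\tfrac1{10},\qquad k\ge\beta\operatorname{rank}\Delta+\mu\operatorname{hv}(\Lambda^0,y_0)+N^{-3}.$$

*Put $\Lambda=\mathrm{Balance}(A,\Lambda^0,\beta)$, $\Xi=\Lambda+\Delta$ and $\Pi=\Pi(\Xi)$. Let $Z'$ be the truncation of $A$ at $\Lambda$. Then:*

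*(a) $\|A_\Lambda\|\le\lambda^{-2}$.*

*(b) $\operatorname{hv}(\Lambda,2y)\le\operatorname{hv}(\Lambda^0,y)+Ck/\beta$ for all $y\ge y_0$.*

*(c) $\Pi$ is $(8\beta,Ck)$-light, $\|\Pi(A-Z')_\Xi\|_2^2\le Ck$ and $\|\Pi^\perp Z'_\Xi\Pi^\perp\|_1\le Ck$.*

*(d) If $\Pi(\Lambda^0+\Delta)$ is $(\beta/4,k)$-light, then $\operatorname{rank}(\Lambda-\Lambda^0)\le Ck/\beta$.*

The weight $\Lambda$ in Algorithm 2 is an estimate of the size of the error. It can be too small in directions where the samples have missed a large error. We therefore compare it with a weight $\Xi$ that does bound the error and appears only in the analysis.

Call $(Z,\Lambda)$ *$w$-good* if $\lambda\preceq\Lambda\preceq\lambda^{-2}$ and there is a weight $\Xi$ with $\|(Z-X)_\Xi\|_{(\Gamma)}\le1$ such that, for $i=0,\dots,\ell$,

$$\operatorname{ind}(\Xi-2^i\Lambda)\le w\Big(1-\frac i\ell\Big),\qquad\operatorname{hv}(\Lambda,2^{i+1})\le C_1\ell w\Big(1-\frac i\ell\Big).\tag{7}$$

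**Proposition 1** *If $(Z,\Lambda)$ is $w$-good and $C_1\ell w\ge1$, then one round produces a $(1-\frac1{2\ell})w$-good pair, with conditional probability at least $1-N^{-10}$.*

### 4.1 | Main proof

The initial pair is $n$-good with $\Xi=\Lambda$. If every round succeeds, the final pair is $w$-good with $C_1\ell w<1$. The counts in (7) are integers, so $\Xi\preceq\Lambda$ and $\operatorname{hv}(\Lambda,2)=0$.

Apply Lemma 5(c) to the last call of Algorithm 1, with $\Delta=0$, $y_0=40$ and $k=N^{-3}$. Testing lightness on projections of rank one shows that the resulting weight has coherence at most $9\gamma$. This weight is independent of the last batch, so Theorem 3 gives exact recovery.

The total failure probability is at most $O(\ell\log N)N^{-10}+N^{-6}\le N^{-5}$. By Lemma 5(a), every input of Algorithm 1 has $\|A_{\Lambda^0}\|\le\lambda^{-3}$. Lemma 3 then gives the operation count. ∎

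### 4.2 | Proof of Proposition 1

The implied constants below do not depend on $C_1$ or $C_2$. Note that $\gamma w\ge\mu\ge1/N$.

**Step 1: balancing before sampling.** Write $\Lambda\vee(\Xi/2)=\Lambda+\Delta$. By (2) and (7), $\operatorname{rank}\Delta\le w$. Also $\|(Z-X)_{20(\Lambda+\Delta)}\|_{(\Gamma)}\le1/10$.

Lemma 5 applies to step (a) with $20\Delta$, $y_0=40$ and $k=3\gamma w$. Put $\Xi_1=\Lambda_1+20\Delta$. Then $\Pi_1=\Pi(\Xi_1)$ is $(8\gamma,O(\gamma w))$-light, and

$$\operatorname{hv}(\Lambda_1,40y)\le\operatorname{hv}(\Lambda,y)+O(w)\qquad(y\ge2).\tag{8}$$

**Step 2: sampling.** Let $P_1$ be the spectral projection of $\Phi(\Pi_1)$ above $\Gamma$. Lightness and $\Gamma\ge16\gamma$ give $\tau(P_1\Pi_1)\le\frac12\tau(P_1\Pi_1)+O(\gamma w)$. Hence $\|\Pi_1P_1\|_2^2=O(\gamma w)$.

The matrix $G=\Pi_1P_1^\perp$ has $\|G\|_{\rm c}^2\le\Gamma$ and is independent of the new batch. Apply Lemma 1 with $\epsilon=\rho$ and $H=(Z-X)_{\rho\Xi_1}$, which has $\|H\|_{(\Gamma)}\le1/(10\rho)$. With probability at least $1-N^{-10}$, the tensor $Y=(A-X)_{\rho\Xi_1}$ satisfies

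$$\|Y\|\le1/10,\qquad\|GY\|_{\rm c}\le\sqrt\Gamma.\tag{9}$$

The rest of the proof is deterministic.

**Step 3: balancing after sampling.** By (8) and (9), Lemma 5 applies to step (c) with $20\rho\Delta$, $y_0=80\rho$ and $k=O(\gamma w)$. Part (b) gives

$$\operatorname{hv}(\Lambda_2,80\rho y)\le\operatorname{hv}(\Lambda,y)+O(w)\qquad(y\ge2).\tag{10}$$

Put $\Xi_2=\Lambda_2+20\rho\Delta$. By part (d), $\Xi_2-\rho\Xi_1$ has rank $O(w)$. So the batch has influenced the weight in few directions, which is the purpose of balancing twice.

Let $E$ be the damping from $\rho\Xi_1$-coordinates to $\Xi_2$-coordinates. In the latter coordinates, the range projection of $X$ is $\Pi=\Pi_1^E$. Lemma 4(b) and the lightness of $\Pi_1$ give $\|\Pi E\Pi_1^\perp\|_2^2=O(\gamma w)$.

The new error is

$$K=(Z'-X)_{\Xi_2}=EYE-(A-Z')_{\Xi_2},\qquad\|K\|\le1.1 .$$

Insert $1=G+\Pi_1P_1+\Pi_1^\perp$ in front of $Y$, and use Lemma 5(c). This gives

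$$\|\Pi K-\Pi EGYE\|_2^2=O(\gamma w).$$

By (1) and (9), $\|\Pi EGYE\|_{\rm c}\le\sqrt\Gamma$. Therefore $K\Pi K$ is $(2\Gamma,O(\gamma w))$-light. Lemma 5(c) also shows that $\Pi$ is $(256\gamma,O(\gamma w))$-light and that $Q=\Pi^\perp K\Pi^\perp$ has $\|Q\|_1=O(\gamma w)$.

**Step 4: restoring the error bound.** The sum $W=K\Pi K+\Pi+|Q|$ is $(3\Gamma,O(\gamma w))$-light and has norm at most $4$. Let $B$ be the spectral projection of $\Phi(W)$ above $4\Gamma$. Then

$$\tau(B)=O(\gamma w/\Gamma)\le w/(2\ell)\tag{11}$$

for large $C_1$. The damping $F=B^\perp+\sqrt\Gamma B$ satisfies $F\Phi(W)F\preceq4\Gamma$. Hence each of $\Pi KF$, $\Pi F$ and $|Q|^{1/2}F$ has c-norm at most $2\sqrt\Gamma$. Apply (1) to the four terms of

$$K=\Pi K+K\Pi-\Pi K\Pi+|Q|^{1/2}\operatorname{sgn}(Q)|Q|^{1/2}.$$

We obtain $\|FKF\|_{(\Gamma)}\le20$. Let $\Xi_3\succeq\Xi_2$ be the weight that corresponds to the damping $F$, so that $\operatorname{rank}(\Xi_3-\Xi_2)\le\tau(B)$. Then $\Xi_4=40\Xi_3+\lambda$ satisfies $\Xi_4\succeq\Lambda_3$ and $\|(Z'-X)_{\Xi_4}\|_{(\Gamma)}\le1/2$.

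**Step 5: capping the weights.** Write $Z^+=JZ'J$ and $\Lambda^+=J\Lambda_3J=\min(\Lambda_3,\lambda^{-2})$. Put $\Xi_5=J\Xi_4J\succeq\Lambda^+$. By congruence, $\|(Z^+-JXJ)_{\Xi_5}\|_{(\Gamma)}\le1/2$. We have $\Lambda^+\succeq\lambda$, and $\Lambda^+=\lambda^{-2}$ on the range of $1-J$. It follows that $\|(X-JXJ)_{\Lambda^+}\|\le2\sqrt\lambda$.

By Lemma 5(a), $\|(Z^+-X)_{\Lambda^+}\|\le2\lambda^{-2}$. Replace the damping $E_5$ from $\Lambda^+$ to $\Xi_5$ by $\max(E_5,\lambda^3)$. This changes the scaled error by at most $4\lambda$ in spectral norm. It defines a weight $\Xi^+\preceq\Xi_5$ with

$$\Xi^+\preceq\lambda^{-6}\Lambda^+,\qquad\|(Z^+-X)_{\Xi^+}\|_{(\Gamma)}\le\tfrac12+(2\sqrt\lambda+4\lambda)/\Gamma\le1.$$

**Step 6: counting directions.** Since $\Lambda_3\succeq800\rho\Lambda$, for $y\ge1$ we have

$$\Xi_4-y\Lambda_3\preceq40(\Xi_3-\Xi_2)+800\rho(\Lambda+\Delta-y\Lambda).$$

By (2) and (11),

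$$\operatorname{ind}(\Xi^+-y\Lambda^+)\le\operatorname{ind}(\Xi-2y\Lambda)+w/(2\ell).$$

Next, $\Lambda^+\preceq40\Lambda_2+\lambda\Theta$, and $3200\rho y+1\le y/2$ for $y\ge4$. For large $C_1$, (10) therefore gives

$$\operatorname{hv}(\Lambda^+,y/2)\le\operatorname{hv}(\Lambda,y)+C_1w/2\qquad(y\ge4).$$

For $i<\ell$, the new bounds (7) now follow from

$$1-\frac{i+1}\ell+\frac1{2\ell}\le\Big(1-\frac1{2\ell}\Big)\Big(1-\frac i\ell\Big).$$

For $i=\ell$, both counts vanish by Step 5, because $2^\ell\ge\lambda^{-6}$. ∎

### 4.3 | Proof of Lemma 5

Put $\tilde A=A_\Lambda$, $\tilde X=X_\Lambda$, $r_X=\operatorname{rank}X$, $h=\operatorname{rank}\Delta$ and $s=\operatorname{hv}(\Lambda^0,y_0)$. Let $L$ and $P$ be as in Lemma 3. Realise $\Xi$-coordinates by $E=(1+\Delta_\Lambda)^{-1/2}$, which is a damping on a projection $B$ of trace $h$. Then $\Pi$ is the range projection of $E\tilde XE$, and

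$$\|E(\tilde A-\tilde X)E\|\le1/10,\qquad\tau(BL)\le2\beta h\le2k.\tag{12}$$

An eigenvalue of $\tilde A$ of modulus above $\lambda^{-2}$ would give $\tau(L)\ge n/2>2\beta n$. This contradicts (6), which proves (a).

**Step 1: $\tilde A$ has few spurious large eigenvalues.** Let $T_y$ be the spectral projection of $|\tilde A|$ above $y$. We claim that

$$\tau(T_y)\le r_X\mathbf 1\{y\le2\|\tilde X\|\}+400\,\tau(BT_y)\qquad(y\ge\tfrac12).\tag{13}$$

With $R=T_yB^\perp T_y$,

$$T_yB^\perp\tilde AB^\perp T_y=R\tilde AR+T_yB(\tilde AT_y^\perp)BT_y .$$

At most $100\tau(BT_y)$ eigenvalues of $T_yBT_y$ exceed $0.01$. Changes of that rank make $R\succeq0.99T_y$ and $\|BT_y\|\le0.1$. So, after a change of rank at most $400\tau(BT_y)$, all singular values of the left side on the range of $T_y$ are at least $0.97y$. By (12), the left side is also within $1/10$ of a matrix of rank at most $r_X$ and norm at most $\|\tilde X\|$. This proves (13).

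Integrate (13) against $g'(y)\,dy$. Since $\|\tilde X\|\le\lambda^{-3/2}$,

$$\tau(L)\le ng(\tfrac12)+r_Xg(2\|\tilde X\|)+400\tau(BL)\le r_X+Ck.\tag{14}$$

As $T_1\preceq2L$, (13) also gives $\tau(T_1)\le r_X+Ck$.

**Step 2: comparison of $L$ with $\Pi$.** Let $P_0$ be the spectral projection of $\Xi$ above $\sqrt\lambda$, and put $s'=\tau(P_0)$. By Definition 2, $P_0^\perp XP_0^\perp$ has at least $r_X-2\mu s'$ singular values of size $\kappa^{-3}$ or more. Hence $X_\Xi$ has as many of size at least $\lambda^{-1/2}\kappa^{-3}\ge\lambda^{-1/3}$. Let $\Pi_0\preceq\Pi$ be the spectral projection of $|E\tilde XE|$ for $[\lambda^{-1/3},\infty)$. Then $\tau(\Pi-\Pi_0)\le2\mu s'$.

Put $T=T_{\lambda^{-1/6}}$. By (12), $\|(T^E)^\perp E\tilde XE\|\le2\lambda^{-1/6}$. Therefore $\|(T^E)^\perp\Pi_0\|\le2\lambda^{1/6}$, and

$$\|\Pi(T^E)^\perp\|_2^2\le2\mu s'+4n\lambda^{1/3}.$$

Write $k'=k+\mu s'$. Since $\tau(BT)\le4k$, Lemma 4(b) gives

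$$\|\Pi T^\perp\|_2^2+\|\Pi ET^\perp\|_2^2\le Ck'.\tag{15}$$

Thus $\tau(T)\ge\tau(T\Pi)\ge r_X-Ck'$. Step 1 then yields $\|T\Pi^\perp\|_2^2\le Ck'$. By (14), the positive semidefinite matrix $L-(1-\lambda^{1/3})T$ has trace at most $Ck'$. Lemma 4(c) now gives, for every projection $P'\in\mathbb D$,

$$\tau(P'L)\le2\tau(P'\Pi)+Ck'.\tag{16}$$

**Step 3: proof of (b).** Put $\Theta'=\big((y_0\lambda\Theta)\vee\Lambda^0\big)+\Delta$. It exceeds $y_0\lambda\Theta$ by a positive semidefinite matrix of rank at most $s+h$. By Lemma 2 and Lemma 4(b, c), $\Pi(\Theta')$ is $(16\mu,Ck)$-light.

Let $W$ be $\Theta'$ in $\Xi$-coordinates, and let $P'$ be its spectral projection below $1/2$. Then $\tau(P')=\operatorname{ind}(\Xi-2\Theta')$. The matrix $W^{1/2}$ takes $\Theta'$-coordinates to $\Xi$-coordinates, so Lemma 4(a) gives

$$\tau(P'\Pi)\le16\mu\tau(P')+Ck.$$

Since $\Theta'\succeq\Lambda^0+\Delta$, we have $W\succeq1-E(1-\Lambda^0_\Lambda)E\succeq1-EPE$. Hence

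$$\tfrac12\tau(P')\le\tau(P'EPE)\le\tau(P'P)+2h.$$

Combining these bounds with (6) and (16),

$$0.4\,\beta\tau(P')\le32\mu\tau(P')+Ck+C\mu s'.$$

Finally, $2y_0\lambda\Theta\preceq\sqrt\lambda$ implies $s'\le\tau(P')+s+h$. As $\beta/\mu$ is large, we conclude that $\tau(P')\le Ck/\beta$ and $k'\le Ck$. For $y\ge y_0$, (2) gives

$$\operatorname{hv}(\Lambda,2y)\le\operatorname{ind}(\Xi-2\Theta')+\operatorname{hv}(\Theta',y)\le\tau(P')+h+\operatorname{hv}(\Lambda^0,y).$$

This proves (b).

**Step 4: proof of (c).** The projection $T\preceq2L$ is $(4\beta,0)$-light. By (15) and Lemma 4(c), $\Pi$ is $(8\beta,Ck)$-light. Next, $(A-Z')_\Xi=ET^\perp(\tilde AT_1^\perp)E$ and $\|\tilde AT_1^\perp\|\le1$. So the second bound also follows from (15).

For the third bound, $M=Z'_\Xi$ has rank at most $r_X+Ck$ and lies within $1.1$ of $E\tilde XE$. Its block $\Pi_0M\Pi_0$ has an inverse of norm at most $2\lambda^{1/3}$, and $\|\Pi_0M\Pi_0^\perp\|\le1.1$. The Schur complement of this block has rank at most $r_X+Ck-\tau(\Pi_0)\le Ck$. It lies within $3\lambda^{1/3}$ of $\Pi_0^\perp M\Pi_0^\perp$. Thus $\Pi^\perp M\Pi^\perp$, whose norm is at most $1.1$, lies within $3\lambda^{1/3}$ of a matrix of rank at most $Ck$. Its $1$-norm is therefore at most $Ck$.

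**Step 5: proof of (d).** Let $P'$ project onto the sum of the ranges of $P$ and $B$. In $\Xi$-coordinates, $\Lambda^0+\Delta$ equals $1-E(1-\Lambda^0_\Lambda)E$, which is a damping on $P'$. Lemma 4(a) and the hypothesis give $\tau(P'\Pi)\le\frac\beta4\tau(P')+k$. By (6) and (16),

$$0.9\,\beta\tau(P)\le\tau(P'L)\le\tfrac\beta2(\tau(P)+h)+Ck.$$

Since $\tau(P)=\operatorname{rank}(\Lambda-\Lambda^0)$, this proves (d). ∎

## 5 | RANDOM TENSOR RECONSTRUCTION

A very small perturbation of the factors makes $\mu_\kappa$ nearly as small as (3) allows. Let $r\le\min(n_1,n_2)/4$ and $0<\sigma\le1$. Take arbitrary matrices $A_j\in\mathbb C^{n_1\times r}$ and $B_j\in\mathbb C^{n_2\times r}$ of norm at most one, and put

$$\hat{\mathcal X}^{(j)}=N^{-2}(A_j+\sigma G_j)(B_j+\sigma G_j')^*.\tag{17}$$

Here $G_j$ and $G_j'$ have independent standard complex Gaussian entries. The coherence $\nu(1)$ can be close to one. This happens, for example, when every $A_j$ consists of the first $r$ coordinate vectors and $\sigma=N^{-2}$.

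**Corollary 1** *For the tensor (17), under any block sampling with*

$$p\ge C\Big(\frac r{\min(n_1,n_2)}+\frac1{n_3}\Big)\log^8(N/\sigma),$$

*Algorithm 2 with $\kappa=(N/\sigma)^{50}$ and $\mu=\max\{2r/\min(n_1,n_2),16/n_3\}$ returns $\mathcal X$ with probability at least $1-N^{-4}$. For lines and for frames, this rate is optimal up to the logarithmic factor.*

*Proof.* Optimality follows from (3) and Theorem 1 with $\kappa=\infty$. For recovery, we check the hypotheses of Theorem 2.

Put $U_j=A_j+\sigma G_j$ and $\epsilon=(\sigma/N)^{24}$. With probability at least $1-N^{-6}$, all $\|U_j\|\le N$. Fix $0\le d\le n_1/2$ and put $e=16d+1$. Suppose that, for some projection $B$ of rank $d$ on $\mathbb C^{n_1}$, the matrices $B^\perp U_j$ together have $e$ singular values at most $\epsilon$. Then there are $e$ unit vectors $x$, ortho-normal within each $j$, with $\|B^\perp U_jx\|\le\epsilon$.

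Approximate these ortho-normal families, and an ortho-normal basis for the range of $B$, to accuracy $\epsilon/N$ in spectral norm. This needs a net of at most

$$n_3^e(3N/\epsilon)^{2n_1d+2re}\le n_3^e(3N/\epsilon)^{5n_1e/8}$$

points, and the bound becomes $4\epsilon$. At a fixed net point, the $e$ vectors $B^\perp U_jx$ are independent Gaussian vectors of complex dimension at least $n_1/2$. They all obey the bound with probability at most $(4\epsilon/\sigma)^{n_1e}$. The union bound over the net is at most $(8N^{-7})^{n_1e}$.

Sum over $d$, and repeat the argument for the other factor. The case $d=0$ puts the non-zero singular values of $\mathcal X$ in $[\epsilon^2/N^2,1]\subset[1/\kappa,1]$. Since $N/\kappa\le\epsilon$, the cases $1\le d\le n_1/2$ give $d_\kappa(B)\le16d/n_3$. For $d>n_1/2$, we have $d_\kappa(B)\le r\le2rd/n_1$. Hence $\mu_\kappa\le\mu$. ∎

For square frames and $\sigma=N^{-O(1)}$, this is an average of $O((r+n_1/n_3)\log^8N)$ lines per frame.

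## 6 | CONCLUSION

We studied t-SVD recovery from whole lines and whole frames. The results are the following.

1. The deletion ratio bounds from below the sampling rate at which a given tensor can be recovered stably.
2. One algorithm attains this bound, up to a factor polylogarithmic in $N\kappa$, with no coherence condition.
3. Every tensor has a weighted TNN that recovers it at rate $O(\mu_\infty\log^2N)$.

The guarantees concern noiseless data, exact arithmetic and rectangular blocks in a separable basis. The constants are large, and no claim is made about numerical performance. It remains open whether the factor $\log^3(N\kappa)$ in (4) can be made independent of $\kappa$, and whether similar results hold for radial or spiral trajectories.

## APPENDICES

### A.1 | Proof of Lemma 1

We use the matrix Bernstein inequality [18] in the following form. Let $Y_b$ be independent centred matrices with at most $N$ rows and columns. Suppose that $\|Y_b\|\le R$ and that $\sum\mathbb EY_bY_b^*$ and $\sum\mathbb EY_b^*Y_b$ have norm at most $s^2$. Then

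$$\Big\|\sum Y_b\Big\|\le C\big(s\sqrt{\log N}+R\log N\big)$$

with probability at least $1-N^{-12}$.

Assume $\|H\|_{(\Gamma)}=1$, and let $H^b$ keep only block $b$ of $H$. Then $\|H^b\|\le\Gamma$, and Parseval's identity gives $\sum_b(H^b)^2=\Phi(H^2)\preceq\Gamma$. We have $Y=\sum_b\xi_bH^b$, where the $\xi_b$ are independent and centred, with modulus and variance at most $1/q$. The first bound follows with $R=s^2=\Gamma/q$.

For a group $v$, let $W_v$ map $x$ in the range of $I_v$ to $n_3^{-1/2}(x,\dots,x)$. Then $\|GY\|_{\rm c}=\max_v\|GYW_v\|$. Only blocks involving $v$ contribute. If $b$ joins $v$ to $u$ in frame $t$, the range of $H^bW_v$ lies in

$$\{(\omega^{\pm jt}x)_j:\ x\in\operatorname{range}I_u\},$$

with a sign that depends only on $v$. These spaces are mutually orthogonal, and $G$ has norm at most $\sqrt\Gamma$ on each.

Put $M_b=GH^bW_v$. Then $\|M_b\|\le\Gamma^{3/2}$ and $\sum M_b^*M_b\preceq\Gamma^2$. Orthogonality gives $\sum M_bM_b^*\preceq\Gamma^2$. Apply Bernstein's inequality with $R=\Gamma^{3/2}/q$ and $s^2=\Gamma^2/q$, and take a union bound over $v$. ∎

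### A.2 | Proof of Lemma 2

Starting from $\Theta=1$, iterate the monotone map

$$\Theta\mapsto1+\frac1{8\mu}\Phi\big(U(U^*\Theta^{-1}U)^{-1}U^*\big)=1+\frac1{8\mu}\Theta^{1/2}\Phi(\Pi(\Theta))\Theta^{1/2}.$$

The iterates increase, so each satisfies $8\mu(1-\Theta^{-1})\preceq\Phi(\Pi(\Theta))$.

Let $P_y$ be the spectral projection of an iterate above $y\ge1$, and put $y'=N^3\kappa^2y$. On a subspace of the range of $X$ of codimension at most $\mu\tau(P_y)$, we have $\|P_y^\perp x\|\ge\|x\|/\kappa$. There, $\|P_{y'}\Theta^{-1/2}x\|^2\le N^{-3}\|\Theta^{-1/2}x\|^2$. Hence

$$4\mu\tau(P_{y'})\le\tau(P_{y'}\Pi(\Theta))\le\mu\tau(P_y)+nN^{-3}\le\mu(\tau(P_y)+1).$$

Since $\tau(P_y)$ and $\tau(P_{y'})$ are integers, $\tau(P_{y'})\le\tau(P_y)/2$. It follows that every iterate is at most $S$. The iterates therefore converge, and the limit has $\Phi(\Pi(\Theta))=8\mu(1-\Theta^{-1})\preceq8\mu$. ∎

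### A.3 | Proof of Lemma 3

Put $\Psi(\Lambda)=\tau\varphi(A_\Lambda)+\beta\tau\log\Lambda$, where

$$\varphi(x)=\frac1{2m}\log(1+x^{2m})+\frac N{2m}\log\big(1+(\lambda^2x)^{2m}\big).$$

Work in the coordinates of the current weight, which changes $\Psi$ by a constant. Since $x\varphi'(x)=g(x)$, the gradient at the identity is $G$.

Factor $1+x^{2m}$ into linear terms. Then $\Psi(W)$ is a combination of the functions $n_3^{-1}\log|\det(W-\zeta A)|$, with coefficients of total modulus $O(N)$. Here $\zeta=0$, or $\arg\zeta$ is an odd multiple of $\pi/(2m)$. For $W\succeq1/2$ we have $\|(W-\zeta A)^{-1}\|\le2m$. The Hessian in this region is therefore bounded by $CNm^2\le N^3$.

Each iteration is a projected gradient step with step size $N^{-3}$. It moves by at most $N^{-3}\|G\|_2\le1/2$, and so lowers $\Psi$ by at least $N^3\|V'-V\|_2^2/2$. Before termination this exceeds $N^{-7}/2$. The total decrease is at most $\tau\varphi(A_{\Lambda^0})$, which bounds the number of iterations.

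In the last iteration, write $V-N^{-3}G=V'-N^{-3}G'$ with $G'\succeq0$ and $G'V'=0$. Then $\|G-G'\|\le N^{-2}$, so $\Phi(L)\preceq\beta+N^{-2}$. As $G\preceq\beta$, we also have $G'\preceq(\beta+N^{-2})P'^\perp$, where $P'$ is the range projection of $V'$. Thus $\Phi(L)\succeq\beta P'-2N^{-2}$. The last update has size at most $N^{-5}$. By the Hessian bound, it changes $\Phi(L)$ by $O(N^{-2})$, and $\|P-P'\|=O(N^{-5})$. This proves (6). ∎

### A.4 | Proof of Lemma 4

For (a), the eigenvalues of $\Pi B\Pi$ on the range of $\Pi$ are the min–max values of $\|Bx\|^2/\|x\|^2$. Replacing $x$ by $Ex$ does not increase this ratio.

For (b), the projections $\Pi$ and $\Pi^E$ have equal rank, so

$$\|\Pi^E\Pi^\perp\|_2=\|(\Pi^E)^\perp\Pi\|_2=\|(\Pi^E)^\perp(1-E)\Pi\|_2\le\|B\Pi\|_2 .$$

By (a), $\|\Pi^E(1-E)\|_2\le\|B\Pi^E\|_2\le\|B\Pi\|_2$. Adding the two estimates gives the second bound.

Part (c) follows from $\|\Pi'B\|_2\le\|\Pi B\|_2+\|\Pi'\Pi^\perp\|_2$. ∎

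### A.5 | Proof of Theorem 1

Take a one-sided projection $B$ that attains $\mu_\kappa$. By symmetry, assume that it acts on the rows. Consider the lateral slices $x=(x_t)_t$ whose $j$th Fourier coefficient lies in the range of $\hat{\mathcal X}^{(j)}$ for every $j$. By Definition 2, they contain a subspace of ordinary dimension $n_3\mu_\kappa\tau(B)$ on which $\|B^\perp x\|\le\|x\|/\kappa$.

Let $v$ be the group of the first column. For each sampled block $(u,v,t)$, impose the condition $I_uBx_t=0$. The expected number of scalar equations is $pn_3\tau(B)$. By Markov's inequality, the subspace contains a non-zero solution with probability at least $1-p/\mu_\kappa$.

Let $\mathcal H$ have this solution as its first lateral slice and vanish elsewhere. Adding a multiple of $\mathcal H$ enlarges no Fourier-domain range. Moreover, $\|\mathcal P_\Omega\mathcal H\|_F\le\|B^\perp x\|\le\|\mathcal H\|_F/\kappa$. ∎

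### A.6 | Proof of Theorem 3

Work in $\Lambda$-coordinates, with $\Pi=\Pi(\Lambda)$ and $\nu=\nu(\Lambda)\ge1/N$. On tensors, define $\mathcal T^\perp A=\Pi^\perp A\Pi^\perp$ and $\mathcal TA=\Pi A+A\Pi-\Pi A\Pi$. By (1),

$$\|\mathcal TA\|_{(\nu)}\le3\max\{\|A\|,\ \nu^{-1/2}\|\Pi A\|_{\rm c}\}.$$

Split $\Omega$ into $\lceil5\log_2N\rceil$ independent batches. For a fixed $H_0=\mathcal TH_0$, put $Y_a=H_{a-1}-\mathcal R_aH_{a-1}$ and $H_a=\mathcal TY_a$. Apply Lemma 1 with $\Gamma=\nu$, $G=\Pi$ and $\epsilon=1/12$. It gives $\|Y_a\|\le\|H_{a-1}\|_{(\nu)}/12$ and $\|H_a\|_{(\nu)}\le\|H_{a-1}\|_{(\nu)}/4$.

If $\mathcal P_\Omega K=0$, then $\tau(H_{a-1}K)=\tau(H_aK)+\tau(Y_a\mathcal T^\perp K)$. Summing over $a$,

$$|\tau(H_0K)|\le\|H_0\|_{(\nu)}\big(\tfrac19\|\mathcal T^\perp K\|_1+N^{-10}\|K\|_1\big).\tag{18}$$

With probability at least $1-N^{-6}$, (18) holds for $H_0=\operatorname{sgn}X$ and for every member of a fixed ortho-normal basis of the range of $\mathcal T$. This basis has at most $N^2$ members, each with $\|H_0\|_{(\nu)}\le N^{3/2}$. Hence

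$$\|\mathcal TK\|_1\le N^3\big(\|\mathcal T^\perp K\|_1+N^{-10}\|K\|_1\big),$$

and so $\|K\|_1\le4N^3\|\mathcal T^\perp K\|_1$. By (1), $\|\operatorname{sgn}X\|_{(\nu)}\le1$. For $K\ne0$, the subgradient inequality and (18) give

$$\|X+K\|_1-\|X\|_1\ge\tau(K\operatorname{sgn}X)+\|\mathcal T^\perp K\|_1\ge\tfrac12\|\mathcal T^\perp K\|_1>0.$$

For the last assertion, the projections $B\in\mathbb D$ of a given rank $d$ form a compact set. On this set, the $(\lfloor n_3\mu_\infty d\rfloor+1)$th smallest eigenvalue of $U^*B^\perp U$, if it exists, is continuous and positive. Thus $\mu_\kappa=\mu_\infty$ for some finite $\kappa$. Lemma 2, whose proof does not use the singular values of $X$, supplies the weight. ∎
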